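# THE COST OF WEAKENING THE CONVERGENCE CONDITION OF A POTENTIAL REDUCTION METHOD FOR TENSOR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Wang extended the convergence of a potential reduction method for tensor complementarity problems from diagonalizable and positive definite tensors to strong $P$ tensors. We show that the iteration complexity does not extend with it. Fix the tensor and the parameters of the method, with initial trial step below one, and let the tolerance $\epsilon$ tend to zero. Under the earlier condition, the iteration count on bounded data is at most a power of $1/\epsilon$ whose exponent is independent of the dimension $n$. For strong $P$ tensors of each even order $m\ge4$, the worst exponent lies between $n-O(1)$ and $2n+O(1)$. The lower bound uses one explicit tensor, one starting vector, and a constant term depending on $\epsilon$. The exponent remains linear in $n$ if the feasibility test is deleted from the line search. Moreover, for every strong $P$ tensor of order $m\ge4$ and a constant centering parameter, the method takes $\Theta(1/\epsilon)$ iterations for almost every constant term and almost every strictly feasible start.

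## 1. Introduction.

For a real tensor $\mathcal A$ of order $m$ and dimension $n$ and a vector $q$, the tensor complementarity problem TCP$(\mathcal A,q)$ asks for $x\ge0$ with $\mathcal Ax^{m-1}+q\ge0$ and $x^\top(\mathcal Ax^{m-1}+q)=0$. Its theory and algorithms are surveyed in [7, 12].

Zhang, Chen and Zhao [15] gave a potential reduction method for this problem, of the type developed by Wang, Monteiro and Pang [14]. They proved convergence for diagonalizable and positive definite tensors. Liu and Wang [10] proved it for the larger class of strong $P$ tensors. To our knowledge, no upper or lower iteration bound for this method is known.

The linear case suggests a bound of order $\ln(1/\epsilon)$. For a fixed $P$-matrix, interior point methods achieve it, with a factor depending on the handicap of the matrix [9]; see [6, 11] for recent improvements. The lower bounds of Todd and Ye [13] and of Allamigeon, Benchimol, Gaubert and Joswig [1] concern linear programs, where the dependence on $\epsilon$ is also at most logarithmic.

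In this paper, we determine how far the theorem of [10] can be strengthened to an iteration bound. Let $s>0$ be the parameter of the potential function ($s=1$ in the experiments of [10]), and let the initial trial step be less than one. For a fixed tensor of order $m\ge4$, with $q$ and the initial potential bounded, we obtain the following worst-case orders as $\epsilon\to0$.

| Tensor | Lower bound | Upper bound |
|---|---|---|
| any diagonalizable and positive definite tensor | $\epsilon^{-1}$ | $\epsilon^{-(2s+2)}\ln(1/\epsilon)$ |
| any strong $P$ tensor | $\epsilon^{-1}$ | $\epsilon^{-(2n+3s)}\ln(1/\epsilon)$ |
| the strong $P$ tensor of Example 3.1 ($m$ even, $n>2s+4$) | $\epsilon^{-(n-s-3)}$ | $\epsilon^{-(2n+3s)}\ln(1/\epsilon)$ |

The bound $\epsilon^{-1}$ is caused by a feasibility test in the line search. Deleting that test gives $O(\ln(1/\epsilon))$ iterations for almost every $q$. The last row, our main result, cannot be repaired in this way: without the test, the same tensor still needs $\Omega(\epsilon^{-(n-s-4)/2})$ iterations in the worst case.

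Some ingredients have precedents. Amplification along a triangular system underlies Csizmadia's matrix of exponential handicap [5]. Stalling of line search Newton methods near singular Jacobians is studied in [3]. Letting the hard instance depend on $\epsilon$ is customary in worst-case analysis [4]. Our example keeps the tensor and the starting vector fixed, and drives well-centered iterates through a nearly singular region that they cannot jump over.

Section 2 describes the method and some basic estimates. Section 3 proves the bounds. Section 4 compares them with the experiments of [10], and Section 5 concludes.

## 2. Preliminaries.

Let $e$ be the vector of ones, $\circ$ the componentwise product, $D_x=\operatorname{diag}(x)$, and $\|\cdot\|$ the Euclidean norm. Put $d=m-1$, $F(x)=\mathcal Ax^{m-1}$ and $J=F'$. The letters $c,C$ denote positive constants that may change from line to line. They may depend on the tensor and the fixed parameters of the method, but never on $\epsilon$ or the iteration index.

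**Definition 2.1.** The tensor $\mathcal A$ is

(i) a *strong $P$ tensor* if $\max_i(x_i-\tilde x_i)(F_i(x)-F_i(\tilde x))>0$ for all $x\ne\tilde x$;

(ii) *strictly positive definite* if $(x-\tilde x)^\top(F(x)-F(\tilde x))>0$ for all $x\neq\tilde x$.

Clearly (ii) implies (i). A diagonalizable and positive definite tensor satisfies (ii) [10]. Indeed, it is symmetric, and its form is a positive combination of even powers of $n$ independent linear forms, hence strictly convex.

We use three known facts about a strong $P$ tensor; see [2] and [10, Section 2 and Remark 1].

- TCP$(\mathcal A,q)$ has exactly one solution for each $q$.
- For each $q$ there is a *strictly feasible* $x$, meaning $x>0$ and $F(x)+q>0$.
- All principal minors of $J(x)$ are nonnegative.

Expansion in principal minors therefore gives
$$\det(D_y+D_xJ(x))\ge\prod_i y_i\qquad(x,y>0).\tag{1}$$

For $z=(x,y)>0$, define
$$w=x\circ y,\quad \mu=\frac{x^\top y}{n},\quad r=y-F(x)-q,\quad f=n\mu+\|r\|^2,\quad \phi=(n+s)\ln f-\sum_i\ln w_i.$$
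The search direction with centering parameter $\beta$ solves the perturbed Newton equations
$$y\circ\Delta x+x\circ\Delta y=\beta\mu e-w,\qquad \Delta y-J(x)\Delta x=-r.\tag{2}$$
Eliminating $\Delta y$ gives
$$(D_y+D_xJ(x))\Delta x=b:=\beta\mu e-w+x\circ r.\tag{3}$$
For a width $\tau\in[\epsilon,\infty]$, let $\Omega_\tau=\{z>0:\|r\|_\infty<\tau\}$. A step size $\theta$ is *acceptable* if
$$z+\theta\Delta z\in\Omega_\tau\quad\text{and}\quad\phi(z+\theta\Delta z)-\phi(z)\le-\alpha\theta(1-\beta)s.\tag{4}$$

**Algorithm 2.1.** Fix $s>0$, $\alpha,\sigma,\rho\in(0,1)$ and $\bar\beta\in[0,1)$.

**Step 0.** Choose $z^0\in\Omega_\tau$ and set $k=0$.

**Step 1.** If $f(z^k)<\epsilon$, stop and put $N=k$. Otherwise choose $\beta_k\in[0,\bar\beta]$ and solve (2).

**Step 2.** Let $\theta_k$ be the largest acceptable number among $\sigma,\sigma\rho,\sigma\rho^2,\dots$. Set $z^{k+1}=z^k+\theta_k\Delta z^k$, increase $k$, and return to Step 1.

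**Remark 1.** The method of [10] is the case $\tau=\epsilon$. Its second stopping rule requires some $w_i=0$, so it never applies in exact arithmetic. We assume $\sigma<1$ throughout; [10] allows any $\sigma>0$ and uses $\sigma=0.8$.

For $0<\theta\le\sigma$, a superscript $+$ denotes a value at $z+\theta\Delta z$. Put
$$h=\theta\Delta x,\qquad p_i=h_i/x_i,\qquad E=F(x+h)-F(x)-J(x)h,$$
$$\gamma=1-\theta(1-\beta),\qquad \bar w=(1-\theta)w+\theta\beta\mu e.$$
From (2),
$$r^+=(1-\theta)r-E,\qquad w_i^+-\bar w_i=\theta^2\Delta x_i\Delta y_i=\theta p_i(\beta\mu-w_i)-p_i^2w_i.\tag{5}$$
The vector $\bar w/\gamma$ is a convex combination of $w$ and $\mu e$. Concavity of the logarithm thus gives
$$e^\top\bar w=\gamma n\mu,\qquad \sum_i\ln\bar w_i\ge n\ln\gamma+\sum_i\ln w_i.\tag{6}$$

From now on, $\mathcal A$ is a strong $P$ tensor. The first lemma is a uniform version of the boundedness results in [10].

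**Lemma 2.2.** *If $\|q\|\le M$ and $\phi(z)\le M$, then, with constants depending on $M$,*
$$f\le\exp(\phi/s),\qquad\prod_iw_i\ge cf^{n+s},\qquad\min_iw_i\ge cf^{1+s},\qquad\|z\|\le C.$$

*Proof.* The first three bounds follow from $w_i\le f$ and $\prod_iw_i=\exp(-\phi)f^{n+s}$. Definition 2.1(i) with $\tilde x=0$, homogeneity and compactness give
$$c\|x\|^m\le\max_ix_iF_i(x)\le f+\|x\|(\|q\|+\sqrt f).$$
Hence $x$ is bounded, and so is $y=F(x)+q+r$. ∎

The next fact is classical; compare [8].

**Lemma 2.3.** *For every $q$ and every $w>0$, there is $x>0$ with $x\circ(F(x)+q)=w$.*

*Proof.* Consider this map on the nonempty open set of strictly feasible points. Its image is open by (1). It is relatively closed in the positive orthant by Lemma 2.2. Hence it is the whole positive orthant. ∎

The last lemma quantifies the descent property used in [14, 15].

**Lemma 2.4.** *There is $\delta\in(0,1/2)$, depending only on $n,s,\alpha,\sigma,\bar\beta$, such that $\theta\in(0,\sigma]$ is acceptable at $z\in\Omega_\tau$ whenever*
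$$\theta|\Delta x_i\Delta y_i|\le\delta\bar w_i\ \text{ for all }i,\qquad\|E\|\le\delta\theta\min\{\tau,\sqrt f\}.\tag{7}$$

*Proof.* The first condition says that $|w_i^+/\bar w_i-1|\le\delta\theta$. It also holds for all smaller steps, since $\bar w_i/\theta$ decreases in $\theta$. Thus no product $x_iy_i$ vanishes along the step, and $z^+>0$.

By (5), $\|r^+\|_\infty<\tau$. By convexity, $\|r^+\|^2\le(1-\theta)\|r\|^2+\|E\|^2/\theta$. Hence $f^+\le(\gamma+2\delta\theta)f$. Using (6) and $\gamma\ge1-\sigma$, we get
$$\phi^+-\phi\le s\ln\gamma+C\delta\theta\le-s(1-\beta)\theta+C\delta\theta.$$
It suffices to take $C\delta\le(1-\alpha)(1-\bar\beta)s$. ∎

## 3. Main results.

### 3.1. Upper bounds under the two conditions.

**Theorem 3.1.** *Let $\mathcal A$ be a strong $P$ tensor, $0<\epsilon<1/2$ and $\tau\in[\epsilon,\infty]$. Suppose that $\|q\|\le M$ and $\phi(z^0)\le M$. The following bounds hold for all choices of $\beta_k$, with constants depending on $M$ but not on $\tau$.*

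(i) $N\le C\epsilon^{-(2n+3s)}\ln(1/\epsilon)$.

(ii) *If $\mathcal A$ is strictly positive definite, then $N\le C\epsilon^{-(2s+2)}\ln(1/\epsilon)$.*

(iii) *For almost every $q$, we have $N\le C_q\,(1/\tau+\ln(1/\epsilon))$.*

*Proof.* Before termination, $\epsilon\le f\le C$, $\phi\ge s\ln\epsilon$ and $\|b\|\le C\sqrt f$. Also $\|E\|\le C\|h\|^2$ when $\|h\|\le1$. Each step lowers $\phi$ by at least $c\theta_k$, so we need lower bounds on $\theta_k$.

(i) By (1) and Lemma 2.2, the matrix in (3) has bounded entries and determinant at least $cf^{n+s}$. Hence $\|\Delta z\|\le C\epsilon^{1/2-n-s}$. We also have $\bar w_i\ge c\epsilon^{1+s}$ and $\min\{\tau,\sqrt f\}\ge\epsilon$. So (7) holds for all $\theta\le c\epsilon^{2n+3s}$. Backtracking loses at most a factor $\rho$, and (i) follows.

(ii) Here $\Delta x^\top J\Delta x\ge0$. Put $\pi_i=\Delta x_i/x_i$. Multiplying (3) by $\pi^\top$ gives $\sum_iw_i\pi_i^2\le\pi^\top b$. Therefore
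$$\|\pi\|\le\frac{\|b\|}{\min_iw_i}\le C\epsilon^{-1/2-s},\qquad\frac{|\Delta y_i|}{y_i}\le|\pi_i|+1+\frac{\mu}{w_i}\le C\epsilon^{-1/2-s}.$$
So (7) holds for all $\theta\le c\epsilon^{2s+2}$, which proves (ii).

(iii) For each index set $I$, consider the polynomial map $(x_I,y_{I^c})\mapsto y-F(x)$ of $\mathbb R^n$, where $x_{I^c}=0$ and $y_I=0$. By Sard's theorem, almost every $q$ is a regular value of all these maps. Almost every $q$ also avoids their images of the coordinate hyperplanes. For such $q$, the solution $z^*$ satisfies $x^*+y^*>0$, and the matrix of (2) is nonsingular at $z^*$. Constants may now depend on $q$.

By Lemma 2.2 and uniqueness, $z$ is close to $z^*$ when $f$ is small. Hence there is $f_*>0$ such that $f\le f_*$ implies $\|\Delta z\|\le C\sqrt f$ and $\max\{x_i,y_i\}\ge c$ for all $i$. If $x_i\ge c$, then (2) gives $|\Delta y_i|\le C(w_i+\beta\mu)$. If $y_i\ge c$, the same bound holds for $|\Delta x_i|$. Thus
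$$\theta|\Delta x_i\Delta y_i|\le C\sqrt f\,\bar w_i,\qquad\|E\|\le C\theta^2f.$$
After decreasing $f_*$, Lemma 2.4 gives $\theta_k\ge c\min\{1,\tau/f\}$. The same bound holds when $f\ge f_*$, because then $\|\Delta z\|\le C$ and $w_i\ge c$.

Since $f\le\exp(\phi/s)$, at most $C(1+\exp(-j/s)/\tau)$ iterations have $M-j-1<\phi\le M-j$. Summing over $0\le j\le M+s\ln(1/\epsilon)$ proves (iii). ∎

### 3.2. A lower bound for every strong $P$ tensor.

The term $1/\tau$ in Theorem 3.1(iii) is necessary for every tensor of order at least four in the class.

**Theorem 3.2.** *Let $\mathcal A$ be a strong $P$ tensor of order $m\ge4$, let $q\in\mathbb R^n$, and let $\beta_k=\beta$ be constant. For almost every strictly feasible $x^0$, there are $c,\tau_0>0$ such that $N\ge c/\tau$ whenever $\epsilon\le\tau\le\tau_0$ and $(x^0,y^0)\in\Omega_\tau$.*

*In particular, for $\tau=\epsilon$, we have $N=\Theta(1/\epsilon)$ for almost every $q$ and almost every strictly feasible $x^0$.*

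*Proof.* The function $G(z,\theta)=E/\theta^2$ is polynomial in $\theta$. By (1), its coefficients are rational in $z$, without poles for $z>0$. Let $\mathcal T=\{0,\sigma,\sigma\rho,\dots\}$, which is countable and compact. Put $\hat z(x)=(x,F(x)+q)$.

We first show that $G(\hat z(\cdot),\theta)$ is not identically zero for any $\theta\in\mathcal T$. By Lemma 2.3, choose $\bar x>0$ with $\bar x\circ F(\bar x)=e$. Euler's identity gives
$$(D_{F(\bar x)}+D_{\bar x}J(\bar x))\bar x=me.$$
For large $t$, the point $t\bar x$ is strictly feasible. Equation (3) at $\hat z(t\bar x)$ shows that $\Delta x/t\to-a\bar x$ as $t\to\infty$, where $a=(1-\beta)/m$. Hence
$$t^{-d}G(\hat z(t\bar x),\theta)\to\frac{(1-a\theta)^d-1+da\theta}{\theta^2}\,F(\bar x).$$
The scalar factor is positive by strict convexity; at $\theta=0$ it equals $\binom d2a^2$. This proves the assertion.

Consequently, almost every strictly feasible $x^0$ satisfies $G(\hat z(x^0),\theta)\ne0$ for all $\theta\in\mathcal T$. Fix such a point. By continuity, there are a closed ball $\mathcal B$ centered at $\hat z(x^0)$ in the positive orthant, numbers $g,\theta_*>0$, and an index $i$ such that

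- $\|G\|\ge g$ on $\mathcal B\times\mathcal T$;
- $G_i$ has constant sign and $|G_i|\ge g$ on $\mathcal B\times[0,\theta_*]$.

For small $\tau_0$, the point $z^0$ lies in the concentric ball of half the radius, and $f\ge\epsilon$ on $\mathcal B$. Let $l\le N$ be the first index with $z^l\notin\mathcal B$. The directions are bounded on $\mathcal B$, so $T:=\sum_{k<l}\theta_k\ge c$.

For $k<l$, (5) gives $g\theta_k^2\le\|E^k\|\le2\sqrt n\,\tau$. Hence $\theta_k\le\theta_*$ if $\tau_0$ is small, and the numbers $E_i^k$ all have the same sign. By (5) and the Cauchy–Schwarz inequality,
$$\frac{gT^2}{l}\le g\sum_{k<l}\theta_k^2\le\Big|\sum_{k<l}E_i^k\Big|=\Big|r_i^0-r_i^l-\sum_{k<l}\theta_kr_i^k\Big|\le(2+T)\tau.$$
Thus $N\ge l\ge c/\tau$. The last statement follows from Theorem 3.1(iii). ∎

### 3.3. Separation of the two classes of tensors.

**Example 3.1.** Let $m\ge4$ be even and $n>2s+4$. Write $u_j=x_j-x_1$, so that $u_1=0$. Let $\mathcal A$ be a tensor with
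$$F_1=x_1^d,\qquad F_j=u_j^d-x_1^{d-1}u_{j-1}\quad(2\le j\le n-1),\qquad F_n=n\sum_{i=1}^nx_i^d,$$
and let $q(\nu)=(-1,\nu,0,\dots,0,-n^2)^\top$.

Each $F_i$ depends only on $x_1,\dots,x_i$ and is strictly increasing in $x_i$. Taking the first index at which two vectors differ shows that $\mathcal A$ is a strong $P$ tensor. The solution for $q(0)$ is $x=e$, $y=0$.

**Theorem 3.3.** *For Example 3.1, there are a vector $x^0>0$ and a constant $K$, both independent of $\epsilon$, with the following property. Run Algorithm 2.1 with $q=q(\nu)$ from $(x^0,F(x^0)+q(\nu))$, with any choice of $\beta_k\in[0,\bar\beta]$. Then $\phi(z^0)\le0$ and, for all sufficiently small $\epsilon$:*

(i) *if $\tau=\epsilon$ and $\nu=K\epsilon$, then $N\ge c\,\epsilon^{-(n-s-3)}$;*

(ii) *if $\tau\in(0,\infty]$ is fixed and $\nu=K\sqrt\epsilon$, then $N\ge c\,\epsilon^{-(n-s-4)/2}$.*

The idea is that $u_{n-1}$ must change sign before termination. Near that moment, each middle equation amplifies the Newton direction. Meanwhile the last residual accumulates the squared step lengths, which prevents a jump and keeps the iterates centered.

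Put $\kappa=n/(n+s)$, so that $\kappa>2/3$. Fix $\eta\in(0,1/10)$ with $\eta<s/n$ and $\bar\beta(1+\eta)^3<1$. Write $a\simeq a'$ if $(1+\eta)^{-1}\le a/a'\le1+\eta$.

For small $\lambda>0$, use Lemma 2.3 to choose $x^0$ with
$$x^0\circ(F(x^0)+q(0))=\lambda e.$$
These equations show successively that $u_2,\dots,u_{n-1}>0$ at $x^0$. Let $0<\nu\le\lambda^2$ and $y^0=F(x^0)+q(\nu)$. Along the iterates, write
$$R=-r_n,\qquad v=u_{n-1},\qquad B=\nu+\max\{u_2,0\}^d.$$
Let $r'$ and $E'$ consist of the first $n-1$ components of $r$ and $E$. A *trial step* at $z^k$ is any $0<\theta\le\min\{\sigma,\theta_k/\rho\}$. In the next two lemmas, constants are independent of $\lambda,\nu,\tau$ and the $\beta_k$.

**Lemma 3.4.** *If $\lambda$ is small enough, the following hold at every iterate $z^k$.*

(a) *We have $x_i\simeq1$, $w_i\simeq\mu$, $y_i\simeq\mu$ and $f\le\min\{C\lambda,\mu^\kappa\}$. Also $\mu_l\simeq\mu_k\prod_{k\le j<l}\gamma_j$ for $l\ge k$.*

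(b) *We have $\|r'\|\le R/2$, and every trial step satisfies*
$$c\|h\|^2\le E_n\le C\|h\|^2,\qquad\|E'\|\le E_n/2,\tag{8}$$
$$\|h\|^2\le CR_{k+1}\le C\sqrt{f_{k+1}},\tag{9}$$
$$w_i^+=\bar w_i\big(1-p_i^2+O(\theta\|h\|)\big).\tag{10}$$

(c) $\mu\le(1+\eta)^2B$.

*Proof.* We have $\phi(z^0)=s\ln\lambda+O(1)\le0$. Hence $f^{n+s}\le\prod_iw_i\le\mu^n$ at every iterate. With $t_k=\sum_{j<k}\theta_j$, condition (4) and Lemma 2.2 give
$$f_k\le C\lambda\exp(-ct_k).\tag{11}$$
By Lemma 2.2 and uniqueness of the solution for $q(0)$, the points $x^k$ tend to $e$ uniformly as $\lambda\to0$. So do all trial points, since $\|h\|\le\|x^{k+1}-x^k\|/\rho$.

At $x=e$, the quadratic parts of $E_1$, of $E_j$ for $2\le j<n$, and of $E_n$ are
$$\tbinom d2h_1^2,\qquad-(d-1)h_1(h_{j-1}-h_1),\qquad n\tbinom d2\|h\|^2.$$
Since $d\ge3$, each of the first $n-1$ is at most $\binom d2\|h\|^2$ in absolute value. As $\sqrt{n-1}/n<1/2$, Taylor's theorem gives (8) for small $\lambda$. Now $r^0=0$ and
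$$R^+=(1-\theta)R+E_n.\tag{12}$$
Induction gives $\|r'\|\le R/2$, and (9) follows.

Summing (12), and using (9) and (11), we find for the steps actually taken that
$$\sum_k\|h^k\|^2\le C\Big(\sup_kR_k+\sum_k\theta_kR_k\Big)\le C\lambda^{1/2},\qquad\sum_k\theta_k\|h^k\|\le C\lambda^{1/4}.$$
As long as $\max_iw_i/\min_iw_i\le2$, formula (5) gives (10). This ratio starts at $1+O(\lambda)$ and does not increase when $w$ is replaced by $\bar w$. By induction and the two sums above, it stays below $\exp(C\lambda^{1/4})$. Likewise, (6) and (10) give
$$\Big|\ln\mu_l-\ln\mu_k-\sum_{k\le j<l}\ln\gamma_j\Big|\le C\lambda^{1/4}.$$
This proves (a) and (b).

For (c), let $k_0$ be the first index with $u_2\le0$, if there is one. Before that index, convexity of $t^d$ on $t\ge0$ gives $r_2\le0$. Thus $y_2=u_2^d+\nu+r_2\le B$. On the step into $k_0$ we have $u_2>0\ge u_2^+$, so
$$E_2=(u_2^+)^d+(d-1)u_2^d-du_2^{d-1}u_2^+\ge(u_2^+)^d.$$
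Hence $y_2\le\nu$ at $k_0$. By (a), $\mu\le(1+\eta)B$ before $k_0$, and $\mu\le(1+\eta)^2\nu$ from $k_0$ on. ∎

**Lemma 3.5.** *Put $\omega=\nu^\kappa$, $L=\omega^{1/6}$ and $\Lambda=\nu^{-(n-s-4)}/L$. If $\lambda$ is small enough, then at every iterate:*

(a) *$v\le L$ implies $\mu\le C\nu$ and $f\le C\omega$;*

(b) *$v\ge0$ implies $u_2\ge-C\sqrt f$ and $\|\Delta x\|\ge c\mu^{1/3}$;*

(c) *$0\le v\le L$ implies $\|\Delta x\|\ge c\Lambda$.*

*Proof.* Since $\kappa>2/3$, we have $f^{3/2}=o(\mu)$ and $\omega^{3/2}=o(\nu)$ as $\lambda\to0$. The definition of $r$ gives
$$u_j^d-x_1^{d-1}u_{j-1}=y_j-r_j=O(\sqrt f)\qquad(3\le j\le n-1).\tag{13}$$

(a) Starting from $v^d\le\sqrt\omega$, downward induction in (13) gives
$$u_j\le C(\sqrt\omega+\sqrt f)\qquad(2\le j\le n-2).$$
By Lemma 3.4(c), $\mu\le2\nu+C(\omega^{3/2}+f^{3/2})\le3\nu+\mu/2$. Hence $\mu\le6\nu$ and $f\le\mu^\kappa\le C\omega$.

(b) Downward induction in (13) now gives $u_j\ge-C\sqrt f$ for $2\le j\le n-1$. The first row of (3) gives $\Delta x_1=O(\sqrt f)$. With $\Delta u_j=\Delta x_j-\Delta x_1$, the next rows become
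$$\Big(\frac{y_2}{x_2}+du_2^{d-1}\Big)\Delta u_2=\frac{\beta\mu}{x_2}-\nu-u_2^d+O(\mu\sqrt f),\tag{14}$$
$$\Big(\frac{y_j}{x_j}+du_j^{d-1}\Big)\Delta u_j=x_1^{d-1}\Delta u_{j-1}+O(\sqrt f)\qquad(3\le j\le n-1).\tag{15}$$
By Lemma 3.4, the right side of (14) is at most
$$\big(\bar\beta(1+\eta)^3-1\big)B+Cf^{3/2}\le-cB.$$
The coefficient on its left is positive and at most $C(\mu+B^{(d-1)/d}+f)\le CB^{2/3}$. Therefore $|\Delta u_2|\ge cB^{1/3}\ge c\mu^{1/3}$.

(c) The two inductions together give $|u_j|\le C\sqrt\omega$ for $2\le j\le n-2$. So the coefficients on the left of (14) and (15) are at most $C\omega$ for these $j$, and at most $CL$ for $j=n-1$.

Equation (14) gives $|\Delta u_2|\ge c\nu/\omega$. Since $\sqrt\omega=o(\nu/\omega)$, the error terms in (15) can be absorbed one after another. Thus $|\Delta u_j|\ge c\nu\omega^{-(j-1)}$ for $2\le j\le n-2$, and
$$|\Delta u_{n-1}|\ge c\nu\omega^{-(n-3)}/L.$$
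Finally, $\kappa(n-3)\ge n-3-s$, which proves (c). ∎

*Proof of Theorem 3.3.* Fix $\lambda$ small enough for both lemmas; this fixes $x^0$. Let $K\ge4$. Below, $o(1)$ refers to $\epsilon\to0$, and the constants are independent of $K$ until $K$ is chosen.

*The iterates cross the region $0\le v\le L$.* At termination, $y_j<\epsilon$ and $|r_j|<\nu/K$ in both cases. Hence $|y_j-r_j|\le\nu/2$, so
$$u_2^d=y_2-r_2-\nu\le-\nu/2.$$
By (13), for small $\nu$ we get $u_j^d\le-\nu/2$ successively for $3\le j\le n-1$. In particular $v_N<0$, whereas $v_0>L$ for small $\epsilon$.

Let $k_2\le N$ be the first index with $v<0$. Let $k_1\ge1$ be the least index such that $v_k\le L$ for all $k_1\le k\le k_2$. By (9) and Lemma 3.5(a), every step ending at one of these indices has length at most $C\omega^{1/4}=o(L)$. Since $v_{k_1-1}>L$, this gives $v_{k_1}\ge L/2$.

Put $W=\{k_1,\dots,k_2-1\}$. On $W$ we have $0\le v\le L$. Hence, using Lemma 3.5(c) for the second bound,
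$$\sum_{k\in W}\|h^k\|\ge\frac L4,\qquad\theta_k\le\frac{C\|h^k\|}{\Lambda}=o(1)\quad(k\in W).\tag{16}$$

*Proof of (i).* Let $k\in W$. Since $\theta_k<\sigma$, the trial step $\theta=\theta_k/\rho$ was rejected. We show that only the bound on $\|r^+\|_\infty$ can have failed.

By (9), $\|h\|^2\le C\epsilon$. So $x^+>0$, and (10) gives $w^+>0$. By Lemma 3.5,
$$y_2\ge\nu-C\omega^{3/2}-\epsilon\ge\nu/2.$$
Thus $\mu\ge\nu/4$ and $f=(1+o(1))n\mu$. Formula (5) gives
$$\|r^+\|^2\le\gamma\|r\|^2+C\epsilon\|h\|^2,\qquad n\mu^+=\gamma n\mu-\sum_iw_ip_i^2+O(\mu\theta\|h\|).$$
Combining these with (6), (10) and $\ln t\le t-1$, we obtain
$$\phi^+-\phi\le s\ln\gamma+O(\theta\|h\|)+\Big(1-\frac{n+s}{(1+\eta)n}+\frac CK+o(1)\Big)\|p\|^2.$$
Because $\eta<s/n$, we can fix $K$ so that the bracket is negative for small $\epsilon$. Then $\phi^+-\phi\le-s(1-\beta)\theta+o(\theta)$, and the decrease condition in (4) holds.

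The rejection therefore means $\|r^+\|_\infty\ge\epsilon$. By Lemma 3.4(b), $\|r^+\|_\infty=R^+$. Put $S_k=\epsilon-R_k>0$. Then (8) and (12), applied to the rejected step, give
$$S_k\le C\|h^k\|^2.$$
For the accepted step, (8), (12) and (16) give
$$0<S_{k+1}\le S_k+C\frac{\epsilon}{\Lambda}\|h^k\|-c\|h^k\|^2\le S_k-\frac c2\|h^k\|^2+C\frac{\epsilon^2}{\Lambda^2}.$$
These two estimates imply, for some constant $\zeta\in(0,1)$,
$$S_{k+1}\le\zeta S_k+C\epsilon^2/\Lambda^2,\qquad\|h^k\|^2\le C(S_k+\epsilon^2/\Lambda^2).$$
Since $S_{k_1}\le\epsilon$, it follows that
$$\|h^k\|\le C\sqrt\epsilon\,\zeta^{(k-k_1)/2}+C\epsilon/\Lambda\qquad(k\in W).$$
By (16), $L/4\le C\sqrt\epsilon+CN\epsilon/\Lambda$. As $\sqrt\epsilon=o(L)$, we conclude that
$$N\ge cL\Lambda/\epsilon=c\,\nu^{-(n-s-4)}/\epsilon.$$
With $\nu=K\epsilon$, this proves (i).

*Proof of (ii).* Constants may now depend on $\tau$. We claim that
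$$\|h^k\|^2\ge c\,\theta_k\mu_k^{2/3}\qquad(k<k_2).\tag{17}$$
If $\theta_k=\sigma$, this follows from Lemma 3.5(b). Otherwise the trial step $\theta_k/\rho$ violates (7). If it violates the first condition, then (10) gives
$$\delta\theta<C\|h\|^2+C\theta\|h\|\le C'\|h\|^2+\delta\theta/2,$$
so $\|h\|^2\ge c\theta$. If it violates the second, then (8) gives $\|h\|^2\ge c\theta\min\{\tau,\sqrt f\}$. Both alternatives imply (17).

Insert (17) into (12), and use $\mu_j\ge\mu_k/2$ for $j\le k$. This gives
$$R_k\ge c\mu_k^{2/3}\Big(1-\prod_{j<k}(1-\theta_j)\Big)\qquad(k\le k_2).$$
For $k\in W$, the product is at most $\prod_{j<k}\gamma_j\le2\mu_k/\mu_0=o(1)$. Hence, uniformly on $W$,
$$R/f\ge c\mu^{2/3-\kappa}\to\infty.\tag{18}$$

Consider the accepted step at $k\in W$. By (10), $w_i^+/w_i=1+O(\theta+\|h\|^2)$. By Lemma 3.4(b), $-r^\top E\ge\frac34RE_n$. Thus (5) yields
$$f^+\ge f\,(1-C\theta-C\|h\|^2)+cR\|h\|^2.$$
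On the other hand, $\phi^+\le\phi$ means $(f^+/f)^{n+s}\le\prod_iw_i^+/w_i$, so
$$f^+\le f\,(1+C\theta+C\|h\|^2).$$
Therefore $(R/f)\|h\|^2\le C(\theta+\|h\|^2)$. By (18), $\|h\|^2\le\theta$ for small $\epsilon$. The second bound in (16) now gives $\|h\|\le C/\Lambda$, and the first gives
$$N\ge cL\Lambda=c\,\nu^{-(n-s-4)}.$$
With $\nu=K\sqrt\epsilon$, this proves (ii). ∎

To summarize, take $\tau=\epsilon$. Let $N_{\mathcal A}(\epsilon,M)$ be the largest iteration count over $\|q\|\le M$, starting points with $\phi(z^0)\le M$, and all choices of $\beta_k$. Define
$$\chi(\mathcal A)=\sup_{M>0}\ \limsup_{\epsilon\to0}\frac{\ln N_{\mathcal A}(\epsilon,M)}{\ln(1/\epsilon)}.$$
Theorems 3.1–3.3 give the following.

**Corollary 3.6.** *Let $m\ge4$ be even and $n>2s+4$. Every diagonalizable and positive definite tensor, and more generally every strictly positive definite tensor, satisfies $1\le\chi(\mathcal A)\le2s+2$. In contrast,*
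$$n-s-3\le\sup\{\chi(\mathcal A):\mathcal A\text{ is a strong }P\text{ tensor of order }m\text{ and dimension }n\}\le2n+3s.$$

For $s=1$, this separates the two classes in every dimension $n\ge9$.

## 4. The numerical experiments revisited.

We report no new computations, but the effect of the feasibility test can be bounded by hand on a published example.

**Example 4.1.** In [10, Example 4.1], one has $F_2=x_2^3$, $q_2=0.1$ and $\tau=\epsilon=10^{-8}$. If a step moves $x_2$ from $t>0$ to $t'>0$, then (5) gives
$$(t'-t)^2(t'+2t)=E_2<2\epsilon.$$
Consequently,
$$|t'^{3/2}-t^{3/2}|\le\tfrac32\max\{t,t'\}^{1/2}|t'-t|<\tfrac32\sqrt{2\epsilon}<2.13\times10^{-4}.$$
At termination, $y_2>0.1-\epsilon$ and $x_2y_2<\epsilon$, so $x_2<1.1\times10^{-7}$. This gives the following bounds.

| $x_2^0$ | 0.4 | 0.8 | 1.2 | 1.6 | 2.0 | 2.4 |
|---|---|---|---|---|---|---|
| Iterations in [10, Table 1] | 40 | 46 | 49 | 52 | 54 | 56 |
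| Lower bound for $\tau=10^{-8}$ | 1100 | 3300 | 6100 | 9400 | 13000 | 17000 |

The reported counts therefore cannot come from Newton steps (2) with the feasibility test enforced at this width. They are consistent with a wider test or with none, for which Theorem 3.1(iii) gives a logarithmic bound for almost every $q$.

## 5. Conclusion.

Replacing diagonalizable and positive definite tensors by strong $P$ tensors preserves the convergence of the potential reduction method. For fixed $s$ and even $m\ge4$, however, it raises the worst-case exponent of $1/\epsilon$ from a bounded quantity to one of order $n$. Choosing the feasibility width independently of $\epsilon$ improves the generic count from $\Theta(1/\epsilon)$ (for constant $\beta$) to $O(\ln(1/\epsilon))$, but the worst-case exponent stays of order $n$.

These lower bounds concern the method, since Example 3.1 itself can be solved by forward substitution. They are asymptotic for fixed $n$, and the tolerance needed in Theorem 3.3 decreases very rapidly with $n$. We have not determined the leading coefficient of the worst exponent, which lies between $1$ and $2$ for $\tau=\epsilon$. We also leave open whether a single $q$, independent of $\epsilon$, can force an exponent of order $n$ from a fixed start.
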